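# The complexity index of transformed Gaussian curves and diffusions: anomalous asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The complexity index of a random curve is estimated through the probability $\phi(h)$ that two independent copies lie within distance $h$. Consider $X=g(G)$, where $G$ is a continuous centred Gaussian process and $g$ is an increasing link with $\log g'$ uniformly continuous. A variational formula for $\log\phi$ is proved in every $L^p$ norm. When $G$ is a fractional Brownian motion with Hurst parameter $H$ and $g'$ decays fast enough at one end, the index is $2/(1+2H+1/(pH))$, although balls around almost every curve have index $1/H$. For geometric Brownian motion the index is $2/3$ in $L^2$, and an exact equivalent of $\phi$ is obtained in the uniform norm. For exponentials of Matérn processes the index is zero. On windows that shrink slowly enough, the pair-counting estimator converges to these anomalous values.

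**Keywords:** Functional sample, Complexity index, Small ball probability, Correlation integral, Geometric Brownian motion.

## 1 Introduction

Given independent copies $X_1,\dots,X_n$ of a random curve $X$, a simple way to measure how widely its law is spread is to count close pairs:

$$\phi_n(h)=\binom n2^{-1}\sum_{i<j}\mathbb I_{\{\|X_i-X_j\|\le h\}},\qquad \phi(h)=\mathbb E\,\phi_n(h)=\mathbb P(\|X_1-X_2\|\le h).\tag{1}$$

Bongiorno, Goia and Vieu [7, 8] read $\phi$ as the volumetric term of a factorization $\mathbb P(\|X-\chi\|\le h)\sim\psi(\chi)\phi(h)$, and fit a parametric family to $\phi_n$ (see [5] for dependent samples). In infinite dimension the family is

$$C_1h^\alpha\exp\{-C_2h^{-\beta}\},\tag{2}$$

and its exponents are called complexity indexes. Two uses motivate their estimation. One is the choice of a model, for instance geometric Brownian motion for prices [6]. The other is the convergence rate of nonparametric predictors, which depends on the small balls around the curve at which one predicts [13].

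Both uses require knowing which number is being estimated. Put $\Phi=-\log\phi$, and say that $X$ has *index* $\beta$ if $\log\Phi(h)/\log(1/h)\to\beta$ as $h\to0$. For Gaussian $X$ the difference $X_1-X_2$ is Gaussian, and a large theory is available [16, 19, 20]. For diffusions, the known results concern fixed centres or the coding of typical paths, and give the Brownian exponent $2$ (see e.g. [11]). The asymptotics of $\phi$ do not seem to be known even for geometric Brownian motion.

This work determines them for curves $X=g(G)$, with $G$ Gaussian and $\log g'$ uniformly continuous. The class contains the usual exponential and logistic models for positive and bounded curves and, up to a change of measure, a wide class of scalar diffusions. The Gaussian picture turns out to be unstable under such links.

- If $G$ is a fractional Brownian motion and $g$ is exponential or logistic, the index in $L^p$ is $2/(1+2H+1/(pH))$. In $L^2$ it never exceeds $2/3$, it is the same for $H=1/3$ and $H=3/4$, and it tends to zero as the curves become rougher.
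- For $X(t)=x_0e^{\mu t+\sigma W(t)}$ in the uniform norm, (2) holds as an exact equivalent, with $\alpha=2\mu/\sigma^2$, $\beta=1$ and $C_2=\pi x_0$.
- If $G$ is a Matérn process and $g=\exp$, then $\Phi(h)$ has order $\log^2(1/h)$, whatever the smoothness.

The reason is that two curves can stay close cheaply by running together to a region where $g'$ is small. In the fractional case, getting there within time $\tau$ costs about $\tau^{-2H}$ on the logarithmic scale, and staying close meanwhile costs about $\tau(\tau^{1/p}/h)^{1/H}$. Balancing the two gives the index above. Such rare pairs dominate $\phi$, while balls around typical curves keep the index $1/H$.

Some related ideas should be credited. In finite dimension it is known that the correlation dimension can be smaller than the typical local dimension [9]. A competition between large and small deviations occurs for iterated processes [3]. The functional in Theorem 1 resembles the concentration function of [22], with the new feature that the shift changes the weight of the ball. Proposition 2 is a uniform version, for the weights needed here, of the theorem of [17]. The constant in Corollary 1 is built from an action of the type studied in [2].

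Section 2 proves the variational formula, and Section 3 evaluates it. Section 4 gives the exact equivalent for geometric Brownian motion. Section 5 draws the consequences for estimation.

## 2 A variational formula for the volumetric term

Let $G$ be a centred Gaussian process with continuous paths on $[0,1]^d$. Denote by $\mathbb H$ its reproducing kernel Hilbert space, with norm $|\cdot|$. Fix $1\le p\le\infty$ and write $\|\cdot\|=\|\cdot\|_p$, where $\|\cdot\|_\infty$ is the supremum norm. The link is assumed to satisfy

$$g\in\mathcal C^1(\mathbb R),\qquad s:=g'>0,\qquad \log s\ \text{is uniformly continuous}.\tag{A}$$

The letters $c,C$ denote positive constants that may change from line to line.

Four classical inequalities are used (see [4] and, for the third, [21]). Below, $N$ is the standard normal distribution function and $\mathbb B_r=\{f\in\mathbb H:|f|\le r\}$, which is compact for $\|\cdot\|_\infty$.

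- *Shift inequality:* $\mathbb P(G\in f+K)\ge e^{-|f|^2/2}\,\mathbb P(G\in K)$ for $f\in\mathbb H$ and symmetric Borel $K$.
- *Anderson's inequality:* $\mathbb P(\|w(G-\zeta)\|\le x)\le\mathbb P(\|wG\|\le x)$ for bounded Borel functions $w,\zeta$.
- *Correlation inequality:* $\mathbb P(G\in K\cap K')\ge\mathbb P(G\in K)\,\mathbb P(G\in K')$ for closed symmetric convex $K,K'$.
- *Borell's inequality:* $\mathbb P(G\in K+\mathbb B_r)\ge N\big(N^{-1}(\mathbb P(G\in K))+r\big)$ for closed $K$.

Define

$$J(h)=\inf_{f\in\mathbb H}\Big\{|f|^2-\log\mathbb P\big(\sqrt2\,\|s(f)\,G\|\le h\big)\Big\}.\tag{3}$$

**Theorem 1** *Let $X=g(G)$ and assume (A). For each $\varepsilon\in(0,1)$ there is $C$ such that, for all $h>0$,*

$$(1-\varepsilon)\,J\big((1+\varepsilon)h\big)-C\ \le\ \Phi(h)\ \le\ J\big((1-\varepsilon)h\big)+C.$$

No assumption on the covariance is needed. The difficulty is that $g$ can be linearized only where the two Gaussian curves are close, and a small value of $\|X_1-X_2\|$ does not make them close everywhere. The next result removes this obstacle.

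**Proposition 1** *Let $Y$ be a nonzero multiple of $G$, $\delta>0$ and $\varepsilon\in(0,1)$. There is $C$ such that, for all continuous $w\ge0$ and $y$, and all $x>0$,*

$$\mathbb P\big(\|w\min(|Y-y|,\delta)\|\le x\big)\le C\,\mathbb P(\|wY\|\le x)^{1-\varepsilon}.$$

Both proofs use the function $\rho(y)=\min\{|f|:f\in\mathbb H,\ \|y-f\|_\infty\le\delta/6\}$. Borell's inequality gives $\mathbb P(\rho(G/\sqrt2)>r)\le 1-N(a+\sqrt2\,r)$ for some real $a$. Hence

$$\mathbb E\exp\{\lambda\rho(G/\sqrt2)^2\}<\infty\qquad\text{for every }\lambda<1.\tag{4}$$

**Proof of Theorem 1** Choose $\delta\in(0,1]$ such that

$$s(x)\le(1+\varepsilon)s(y)\qquad\text{whenever }|x-y|\le2\delta.\tag{5}$$

Write $X_i=g(G_i)$, $S=(G_1+G_2)/2$ and $D=(G_1-G_2)/2$. The processes $S$ and $D$ are independent copies of $G/\sqrt2$, and pointwise

$$|X_1-X_2|=\int_{-|D|}^{|D|}s(S+u)\,du.\tag{6}$$

Let $f\in\mathbb H$. If $\|S-f\|_\infty\le\delta$ and $\|D\|_\infty\le\delta$, then $|X_1-X_2|\le2(1+\varepsilon)s(f)|D|$. The shift inequality for $S$ and the correlation inequality for $D$ yield

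$$\phi(h)\ge e^{-|f|^2}\,\mathbb P(\|S\|_\infty\le\delta)^2\ \mathbb P\big(\sqrt2\,\|s(f)G\|\le(1-\varepsilon)h\big).$$

This is the upper bound on $\Phi$.

For the lower bound, condition on $S$ and take $f$ attaining $\rho(S)$. By (5) and (6),

$$|X_1-X_2|\ge 2(1+\varepsilon)^{-1}s(f)\min(|D|,\delta).$$

Proposition 1 with $w=2s(f)$ and $y=0$, followed by the definition of $J$, gives

$$\mathbb P(\|X_1-X_2\|\le h\mid S)\le C\exp\Big\{(1-\varepsilon)\big[\rho(S)^2-J((1+\varepsilon)h)\big]\Big\}.$$

Take expectations and use (4). ∎

**Proof of Proposition 1** By rescaling, assume $Y=G/\sqrt2$. Take a maximal family of points of $\mathbb B_r$ at mutual uniform distance greater than $\delta/6$. The balls of radius $\delta/12$ around them are disjoint. By the shift inequality, each has probability at least $c\,e^{-\varepsilon r^2/2}$ under the law of $G/\sqrt\varepsilon$. So the family has at most $Ce^{\varepsilon r^2/2}$ points (an argument from [14]).

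If $\rho(Y)\le r$, then $\|Y-f\|_\infty\le\delta/3$ for some $f$ in the family. Put $z=f-y$ and $\zeta=z\,\mathbb I_{\{|z|>2\delta/3\}}$. Where $|z|\le2\delta/3$, one has $\zeta=0$ and $|Y-y|\le\delta$. Elsewhere $|Y-y-\zeta|\le\delta/3\le|Y-y|$. Thus, everywhere,

$$|Y-y-\zeta|\le\min(|Y-y|,\delta).$$

Let $P=\mathbb P(\|wY\|\le x)$. Anderson's inequality for each $f$, together with (4), bounds the probability of interest by $Ce^{\varepsilon r^2/2}P+Ce^{-r^2/2}$. Choose $r^2=2\log(1/P)$. ∎

## 3 Computing the complexity index

Let $G=B$ be a standard fractional Brownian motion on $[0,1]$ with Hurst parameter $H\in(0,1)$. It has the Mandelbrot–Van Ness representation in terms of a two-sided Brownian motion $W$, whose Riemann–Liouville part is $R(t)=c_H\int_0^t(t-u)^{H-1/2}dW(u)$. By [15, 17, 18], there is $\kappa=\kappa(H,p)\in(0,\infty)$ such that

$$-\log\mathbb P(\|B\|\le x)\sim-\log\mathbb P(\|R\|\le x)\sim\kappa x^{-1/H}\qquad\text{as }x\to0.\tag{7}$$

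For $H=1/2$ one has $\kappa=1/8$ if $p=2$, and $\kappa=\pi^2/8$ if $p=\infty$. Set

$$\frac1q=H+\frac1p,\qquad m_*=\frac1{qH}=1+\frac1{pH},\qquad\beta_*=\frac2{2H+m_*}.$$

Say that $s$ *decays at rate* $m$ if $s(x)=O(|x|^{-m})$ at one of the two ends of $\mathbb R$.

**Theorem 2** *Let $X=g(B)$ and assume (A). As $h\to0$,*

$$\Phi(h)\sim\mathcal E(h):=\inf_{f\in\mathbb H}\Big\{|f|^2+\kappa\big(\sqrt2\,\|s(f)\|_q/h\big)^{1/H}\Big\}.\tag{8}$$

*Moreover:*

*(i) $h^{1/H}\Phi(h)\to\kappa(\sqrt2\,\inf s)^{1/H}$.*

*(ii) $h^{\beta_*}\Phi(h)$ has a limit $\mathcal C\in(0,\infty]$. The limit is finite if $s$ decays at some rate $m>m_*$.*

*(iii) If $s$ decays at a rate $m\in(0,m_*)$ and $s(x)\ge c(1+|x|)^{-m}$ on $\mathbb R$, then $\Phi(h)\asymp h^{-2/(2H+m)}$.*

Thus the Gaussian order $h^{-1/H}$ survives exactly when $g'$ is bounded away from zero. Every index in $[\beta_*,1/H]$ occurs, and no link satisfying (A) gives a smaller one. The proof requires the following estimate, which is uniform in the weight.

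**Proposition 2** *Assume (A). For each $\varepsilon>0$ there is $C$ such that, for all $f\in\mathbb H$ and $x>0$, with $v=(\|s(f)\|_q/x)^{1/H}$,*

$$\big|\log\mathbb P(\|s(f)B\|\le x)+\kappa v\big|\le\varepsilon\,(v+|f|^2)+C.$$

**Proof of Theorem 2** Proposition 2 gives $|J(h)-\mathcal E(h)|\le\varepsilon\mathcal E(h)+C_\varepsilon$ for every $\varepsilon>0$. Since $\|f\|_\infty\le|f|$ and $s$ is locally bounded below, $\mathcal E(h)\to\infty$. Also, $\mathcal E(\lambda h)/\mathcal E(h)$ lies between $1$ and $\lambda^{-1/H}$. Hence Theorem 1 implies (8).

Let $|\cdot|_T$ be the reproducing kernel norm of $B$ on $[0,T]$, for $T\le\infty$. Fix a smooth nondecreasing $f_0$ equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. The spectral representation of $B$ shows that $|f_0|_\infty$ is finite, and self-similarity gives $|f_0(\cdot/\tau)|_\infty=\tau^{-H}|f_0|_\infty$. By symmetry, any decay of $s$ may be assumed to take place at $-\infty$.

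(i) The lower bound follows from $\|s(f)\|_q\ge\inf s$. For the upper bound take $f=xf_0(\cdot/\tau)$, let $h\to0$, then let $\tau\to0$, and finally minimize over $x$.

(ii) Rescale time by $T=h^{-\beta_*/(2H)}$. This gives the identity

$$h^{\beta_*}\mathcal E(h)=\mathcal C(T):=\inf_f\Big\{|f|_T^2+\kappa\big(\sqrt2\,\|s(f)\|_{L^q[0,T]}\big)^{1/H}\Big\}.\tag{9}$$

Restricting $f$ to a shorter interval decreases both terms. So $\mathcal C(T)$ is nondecreasing, and it is positive. This proves the existence of $\mathcal C$.

If $m>m_*$, choose $\gamma\in(0,H)$ with $\gamma mq>1$ and put $f=-\sum_{k\ge0}2^{k\gamma}f_0(2^{-k}\cdot)$. Then $|f|_\infty\le C\sum_k2^{k(\gamma-H)}<\infty$, and $f(t)\le-(t/2)^\gamma$ for $t\ge1$. Hence $\int_0^\infty s(f)^q<\infty$, and $\mathcal C$ is finite.

(iii) From $\|f\|_\infty\le|f|$ one gets

$$\mathcal E(h)\ge\inf_{r\ge0}\big\{r^2+c\,(h(1+r)^m)^{-1/H}\big\}\ge c\,h^{-2/(2H+m)}.$$

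Conversely, choose $\gamma>H$ with $\gamma mq<1$ and put $f=-r\sum_{k\ge0}2^{-k\gamma}f_0(2^k\cdot)$. Then $|f|\le Cr$ and $f(t)\le-r(t/2)^\gamma$ on $[0,1]$, so that $\|s(f)\|_q\le Cr^{-m}$. Take $r=h^{-1/(2H+m)}$. ∎

**Proof of Proposition 2** Take $\varepsilon$ small. The constants in $O(\varepsilon)$ depend only on $H$ and $p$. By (7), for all $x>0$,

$$\mathbb P(\|B\|\le x)\ge c\,e^{-(1+\varepsilon)\kappa x^{-1/H}},\qquad\mathbb P(\|R\|\le x)\le C\,e^{-(1-\varepsilon)\kappa x^{-1/H}}.\tag{10}$$

*Step weights.* Let $w$ take the value $w_j>0$ on consecutive intervals $I_1,\dots,I_M$ partitioning $[0,1]$, with left endpoints $a_j$ and lengths $\ell_j\ge\ell$. Put $u_j=w_j\ell_j^{1/q}$ and $v_w=(\|w\|_q/x)^{1/H}$. By self-similarity, $w_j\|B-B(a_j)\|_{L^p(I_j)}$ has the law of $u_j\|B\|$. Hölder's inequality and its case of equality give

$$\min\Big\{\sum_j(u_j/x_j)^{1/H}:\ x_j>0,\ \|(x_j)\|_{\ell^p}\le x\Big\}=v_w.\tag{11}$$

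Take a minimizer $(x_j)$. The event $\|wB\|\le x$ holds if, for every $j$,

$$w_j\|B-B(a_j)\|_{L^p(I_j)}\le(1-\varepsilon)x_j\qquad\text{and}\qquad|B(a_j)|\le\varepsilon\,\ell_j^Hx_j/u_j.$$

The last threshold is at least $\varepsilon(\ell/v_w)^H$. The correlation inequality and (10) therefore give

$$-\log\mathbb P(\|wB\|\le x)\le(1+O(\varepsilon))\kappa v_w+CM\log(2+v_w/\ell).\tag{12}$$

For the converse, suppose that $\|wB\|\le x$ and $p<\infty$. Round each $w_j^p\|B\|^p_{L^p(I_j)}$ up to a positive multiple $x_j^p$ of $\varepsilon x^p/M$. Then $\sum_jx_j^p\le(1+\varepsilon)x^p$, and there are at most $2^{M(1+1/\varepsilon)}$ possible vectors $(x_j)$. If $p=\infty$, take $x_j=x$.

Given the past of $W$ up to $a_j$, the process $B$ on $I_j$ is a known function plus an independent copy of $R$. By Anderson's inequality, the conditional probability that $w_j\|B\|_{L^p(I_j)}\le x_j$ is at most $\mathbb P(u_j\|R\|\le x_j)$. Multiply these bounds, use (10) and (11), and sum over the vectors:

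$$-\log\mathbb P(\|wB\|\le x)\ge(1-O(\varepsilon))\kappa v_w-CM.\tag{13}$$

*Approximation of $s(f)$.* Take $\delta$ as in (5) and put $r=1+|f|$. Starting from $0$, cut $[0,1]$ each time $f$ has moved by $\delta$ since the previous cut. Let $k$ be the number of completed intervals. Since $|f(t)-f(u)|\le r|t-u|^H$, each has length at least $\ell=(\delta/r)^{1/H}$.

Let $\Delta_j$ be the increments of $B$ over these intervals. For suitable signs, the reproducing property gives

$$k\delta\le r\,\Big[\mathrm{Var}\sum_j\pm\Delta_j\Big]^{1/2}.$$

If $H\ge1/2$, the increments are nonnegatively correlated, so the variance is at most $1$. If $H<1/2$, they are negatively correlated, so it is at most

$$\sum_{i,j}|\mathrm{Cov}(\Delta_i,\Delta_j)|=2\sum_j\mathrm{Var}\,\Delta_j-\mathrm{Var}\sum_j\Delta_j\le2k^{1-2H}.$$

In both cases $k\le Cr^\gamma$, where $\gamma=\max\{1,2/(1+2H)\}<2$.

Attach the remaining piece of $[0,1]$ to the last completed interval, or use the single interval $[0,1]$ if $k=0$. With $w_j=s(f(a_j))$, the functions $w$ and $s(f)$ agree within a factor $1+\varepsilon$. Now (12) and (13) give

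$$\big|\log\mathbb P(\|s(f)B\|\le x)+\kappa v\big|\le O(\varepsilon)v+Cr^\gamma\log(2+v+r).$$

Since $\gamma<2$, the last term is at most $\varepsilon(v+r^2)+C$. ∎

For diffusions the constant can be computed.

**Corollary 1** *Let $I$ be an open interval and $x_0\in I$. Let $\sigma\in\mathcal C^1(I)$ be positive, have a bounded derivative, and tend to zero at each finite endpoint of $I$. Let $b$ be Borel with $|b|\le C\sigma$, and let $X$ solve $dX=b(X)\,dt+\sigma(X)\,dW$, $X(0)=x_0$, on $[0,1]$. Denote by $A$ the smaller of the two integrals of $\sigma^{-2/(p+2)}$ between $x_0$ and an endpoint of $I$. Then, with $\kappa=\kappa(1/2,p)$,*

$$\lim_{h\to0}h^{p/(p+1)}\,\Phi(h)=\inf_{u>0}\Big\{\frac{A^2}u+2\kappa\,u^{1+2/p}\Big\},\tag{14}$$

*where $p/(p+1)=1$ if $p=\infty$, and both sides are infinite if $A=\infty$. In particular, for $p=\infty$ and $I\ne\mathbb R$,*

$$\Phi(h)\sim\pi\,\mathrm{dist}(x_0,\partial I)/h.$$

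In the uniform norm, the leading term of $\Phi$ thus depends neither on the drift nor on the volatility. For geometric Brownian motion, $\sigma(x)=\sigma x$, formula (14) gives $\Phi(h)\sim3\,(x_0/(\sigma h))^{2/3}$ in $L^2$. A larger volatility makes this quantity smaller.

**Proof of Corollary 1** Define $g$ by $g^{-1}(y)=\int_{x_0}^y1/\sigma$. It maps $\mathbb R$ onto $I$ and satisfies (A), because $s=\sigma(g)$ and $(\log s)'=\sigma'(g)$. By Itô's formula, $g^{-1}(X)$ is a Brownian motion with the bounded drift $(b/\sigma-\sigma'/2)(X)$.

By Girsanov's theorem, the laws of $X$ and $g(W)$ have mutual densities with moments of all orders. By Hölder's inequality, the two probabilities $P,P'$ of any event involving one or two independent copies satisfy

$$P\le C_\varepsilon P'^{\,1-\varepsilon},\qquad P'\le C_\varepsilon P^{1-\varepsilon}.\tag{15}$$

It is therefore enough to find the limit of (9) for $H=1/2$. The quantity to be minimized is

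$$\int_0^T\dot f^2+2\kappa u^{1+2/p},\qquad u=\int_0^Ts(f)^q.$$

A change of variable shows that $A$ is the smaller of the integrals of $s^{q/2}$ over the two half-lines.

If this quantity stays bounded as $T\to\infty$, so does $u$, and hence $\max|f|\to\infty$. The Cauchy–Schwarz inequality gives

$$u\int_0^T\dot f^2\ge\Big(\int_0^T|\dot f|\,s(f)^{q/2}\Big)^2,$$

and the lower limit of the right side is at least $A^2$. This proves the lower bound in (14).

If $A<\infty$, solve $\dot f=\pm\lambda s(f)^{q/2}$, $f(0)=0$, in the direction that defines $A$. The solution is global, since (A) and integrability make $s$ bounded on that side. It satisfies $\int\dot f^2\le\lambda A$ and $u\le A/\lambda$. Optimize over $\lambda>0$. ∎

When the Gaussian process is not tied down at any point, the whole curve can move to the flat region at once.

**Theorem 3** *Let $G$ be the restriction to $[0,1]^d$ of a continuous centred stationary Gaussian process whose spectral density is at least $c(1+|\omega|)^{-a}$ for some $a>d$. For $X=e^G$,*

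$$\Phi(h)\sim\mathcal K\log^2(1/h),\qquad\mathcal K=\min\{|f|^2:f\in\mathbb H,\ f\ge1\}\in(0,\infty).$$

All Matérn processes satisfy the assumption. The constant $\mathcal K$ is the capacity that also governs high minima of $G$ [1].

**Proof of Theorem 3** The space $\mathbb H$ contains the restrictions of the Sobolev space of order $a/2$, with a continuous embedding. So $\mathcal K<\infty$. Put $L=\log(1/h)$. If $f_1$ attains $\mathcal K$, the choice $f=-Lf_1$ gives $J(h)\le\mathcal KL^2+C$.

Let $U$ be a subcube, and place $k^d$ disjoint rescaled smooth bumps of height one in it. Their sums with signs have norm at most $Ck^a$ in $\mathbb H$. By the Varshamov–Gilbert bound, $e^{ck^d}$ of these sums are at mutual $L^1$ distance at least $c$. Divide them by $Ck^a$ and apply the shift inequality to disjoint $L^1(U)$ balls around them. This gives, for small $x$,

$$-\log\mathbb P(\|G\,\mathbb I_U\|\le x)\ge c\,x^{-d/a}.\tag{16}$$

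Suppose now that, along a sequence $h\to0$, functions $f_h$ make the expression in (3) at most $\mathcal K'L^2$, with $\mathcal K'<\mathcal K$. Along a subsequence, $f_h/L$ converges uniformly to some $f$ with $|f|^2\le\mathcal K'$. So $f\le-1$ fails somewhere, and eventually $e^{f_h}\ge h^{1-\eta}$ on a subcube $U$, for some $\eta>0$. By (16), the second term in (3) is then at least $c\,h^{-\eta d/a}$, a contradiction. Hence $J(h)\sim\mathcal KL^2$, and Theorem 1 applies. ∎

## 4 Exact asymptotics for geometric Brownian motion

In the uniform norm, all the exponents in (2) can be identified.

**Theorem 4** *Let $X(t)=x_0e^{\mu t+\sigma W(t)}$ on $[0,1]$, with $x_0,\sigma>0$ and $\mu\in\mathbb R$, and let $p=\infty$. There is $C(\mu,\sigma)\in(0,\infty)$ such that, as $h\to0$,*

$$\phi(h)\sim C(\mu,\sigma)\,(h/x_0)^{2\mu/\sigma^2}\exp\{-\pi x_0/h\}.$$

The index $\alpha=2\mu/\sigma^2$ reflects the drift, and it is negative when $\mu<0$. The proof uses the fact that a Brownian motion which survives in a thin horn leaves it quickly, in the spirit of [10].

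**Proof of Theorem 4** Put $S=\frac12\log(X_1X_2/h^2)$ and $D=\frac12\log(X_1/X_2)$, so that $|X_1-X_2|=2he^S\sinh|D|$. After a linear change of time, $Z=S+iD$ is a standard planar Brownian motion with horizontal drift $\alpha$. It starts from $L=\log(x_0/h)$ and runs until $T=\sigma^2/2$. Write $\mathbb P^\alpha_z$ for its law when started from $z$. Let $\tau$ be its exit time from

$$\Omega=\{S+iD:|D|<\vartheta(S)\},\qquad\vartheta(S)=\operatorname{arsinh}(e^{-S}/2).$$

The boundary is smooth, so $\phi(h)=\mathbb P_L^\alpha(\tau>T)$.

*Conformal coordinates.* Let $\xi+i\eta$ map $\Omega$ conformally onto the strip $|\eta|<\pi/2$, preserving the real axis and its two ends. The function $\vartheta$ satisfies $\vartheta'\to0$, $\int^\infty|\vartheta''|<\infty$ and $\int^\infty\vartheta'^2/\vartheta<\infty$. Under these conditions, Warschawski's theorem [23] states that

$$\xi(S+iD)-\pi\int_0^S\frac{du}{2\vartheta(u)}$$

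has a finite limit as $S\to\infty$, uniformly in $D$. Since $2\vartheta(S)=e^{-S}(1+O(e^{-2S}))$, the map can be normalized so that $\xi=\pi e^S+o(1)$.

Put $\ell=\xi(L)$ and $V=e^{-\alpha L-\ell}$. Then $V\sim(h/x_0)^\alpha e^{-\pi x_0/h}$. It remains to show that $\Pi_L(t)=\mathbb P_L^\alpha(\tau>t)/V$ has a finite positive limit at $t=T$ as $L\to\infty$.

Let $\tau_a$ be the hitting time of $\Gamma_a=\{\xi=a\}$. Throughout, $a$ is large enough that $e^S\asymp a$ on $\Gamma_a$ and $|D|\le2/a$ on $\{\xi\ge a\}$. By conformal invariance, for $a<\ell$,

$$\mathbb P^0_L\big(\tau_a<\tau,\ \eta(Z_{\tau_a})\in d\eta\big)=\frac2\pi\sum_{k\text{ odd}}e^{-k(\ell-a)}\cos(k\eta)\,d\eta.\tag{17}$$

Its total mass is at most $2e^{a-\ell}$. After multiplication by $e^\ell$, this hitting distribution converges in total variation to a finite nonzero measure $\nu_a$ on $\Gamma_a$.

On $\{\tau_a<\tau\}$, the density of $\mathbb P_L^\alpha$ with respect to $\mathbb P_L^0$ at time $\tau_a$ is

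$$\exp\{\alpha(S_{\tau_a}-L)-\alpha^2\tau_a/2\}.\tag{18}$$

Hence $\mathbb P_L^\alpha(\tau_a<\tau)\le CVa^{|\alpha|}e^a$.

*Slow passages are negligible.* The coordinate $D$ has no drift. So, from any starting point, the probability of staying in $\Omega\cap\{\xi>a\}$ for a time $t$ is at most $2e^{-ta^2/4}$.

For $\varepsilon>0$ put $a_k=2^ka$ and $t_k=2^{-k/2}\varepsilon/4$, so that $\sum_kt_k<\varepsilon$. Let $K$ satisfy $a_K<\ell\le a_{K+1}$. If $\tau\wedge\tau_a>\varepsilon$, then for some $k\le K$ the path stays in $\Omega\cap\{\xi>a_k\}$ for a time $t_k$ after reaching $\Gamma_{a_{k+1}}$ (or from the start, if $k=K$). For the last case, note that $1\le CVa_{K+1}^{|\alpha|}e^{a_{K+1}}$. The strong Markov property gives

$$\mathbb P_L^\alpha(\tau\wedge\tau_a>\varepsilon)\le V\,r(a,\varepsilon),\qquad r(a,\varepsilon)=C\sum_{k\ge0}a_{k+1}^{|\alpha|}\exp\{a_{k+1}-t_ka_k^2/4\}.\tag{19}$$

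The same argument without drift, with a larger $C$ in $r$, gives

$$\mathbb E^0_L\big[e^{\alpha(S_{\tau_a}-L)};\ \varepsilon<\tau_a<\tau\big]\le V\,r(a,\varepsilon).\tag{20}$$

Since $t_ka_k^2=2^{3k/2}\varepsilon a^2/4$, the bound $r(a,\varepsilon)$ is finite. It tends to zero when either argument tends to infinity and the other is fixed.

*Existence of the limit.* Define

$$\Lambda_a(t)=\int_{\Gamma_a}e^{\alpha\operatorname{Re}z}\,\mathbb P_z^\alpha(\tau>t)\,\nu_a(dz)\in(0,\infty).$$

Apply the strong Markov property at $\tau_a$ and use (17)–(20). For $t>0$,

$$\limsup_L\Pi_L(t+\varepsilon)\le\Lambda_a(t)+r(a,\varepsilon),$$

$$\liminf_L\Pi_L(t)\ge e^{-\alpha^2\varepsilon/2}\big(\Lambda_a(t)-r(a,\varepsilon)\big).$$

The first line shows that $\limsup_L\Pi_L(t)$ is finite for every $t>0$. The second, with $\varepsilon$ large, shows that $\liminf_L\Pi_L(t)$ is positive. Combining the two and letting $a\to\infty$ gives

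$$\limsup_L\Pi_L(T+\varepsilon)\le e^{\alpha^2\varepsilon/2}\liminf_L\Pi_L(T).\tag{21}$$

Finally, by the Markov property,

$$0\le\Pi_L(T)-\Pi_L(T+\varepsilon)\le\Pi_L(T/2)\,\sup_z\mathbb P_z^\alpha(T/2<\tau\le T/2+\varepsilon).$$

On the last event, either $Z_{T/2}$ is within $\varepsilon^{1/4}$ of $\partial\Omega$, or $Z$ moves by $\varepsilon^{1/4}$ in time $\varepsilon$. The boundary consists of two $1$-Lipschitz graphs, so both probabilities tend to zero with $\varepsilon$, uniformly in $z$. Letting $\varepsilon\to0$ in (21) completes the proof. ∎

## 5 Consequences for estimation

Consider the estimator of [8] for the family $\log\phi_\theta(h)\propto h^{-\theta}$, on a shrinking window:

$$\theta_n\in\arg\min_{\theta\in\Theta}\Big\{1-\frac{\langle\log\phi_n,h^{-\theta}\rangle^2}{\|\log\phi_n\|_2^2\,\|h^{-\theta}\|_2^2}\Big\}.$$

The inner product and norms are those of $L^2[h_n,2h_n]$, and $\Theta$ is a compact interval of $[0,\infty)$. If the criterion is undefined, $\theta_n$ is chosen arbitrarily. Let also $\varrho_n$ be the median, over $j$, of the distances $\min_{i\ne j}\|X_i-X_j\|$.

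**Theorem 5** *(i) Suppose that $\Phi(h)\to\infty$ and $\Phi(uh)/\Phi(h)\to u^{-\beta}$ for all $u>0$ as $h\to0$, with $\beta\in\Theta$. If $h_n\to0$ and $n\phi(h_n)\to\infty$, then $\theta_n\to\beta$ in probability.*

*(ii) Let $X=g(G)$ satisfy (A). Suppose that $-\log\mathbb P(\|G\|\le h)$ and $-\log\mathbb P(\|G\|_\infty\le h)$ both have order $h^{-\beta_0}$, with $\beta_0>0$. Then, for almost every curve $\chi$ under the law of $X$,*

$$-\log\mathbb P(\|X-\chi\|\le h)\asymp h^{-\beta_0},\tag{22}$$

*with constants depending on $\chi$. Moreover, $\log\log n/\log(1/\varrho_n)\to\beta_0$ in probability. The same holds, with $\beta_0=2$, for the diffusions of Corollary 1.*

Part (i) applies with $\beta=\beta_*$ when $\mathcal C<\infty$ in Theorem 2, with $\beta=p/(p+1)$ when $A<\infty$ in Corollary 1, and with $\beta=0$ in Theorem 3. For the processes of Theorem 2, part (ii) applies with $\beta_0=1/H$. Whenever $\beta<\beta_0$, the pair count therefore estimates a smaller exponent than the one that governs balls around typical curves. The median nearest-neighbour distance recovers the latter without knowledge of $g$.

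**Proof of Theorem 5** (i) The statistic $\phi_n(h)$ is an average of means over $\lfloor n/2\rfloor$ disjoint pairs. So $\mathrm{Var}\,\phi_n(h)\le\phi(h)/\lfloor n/2\rfloor$, and $\phi_n(uh_n)/\phi(uh_n)\to1$ in probability for each $u\in[1,2]$. It follows that

$$-\log\phi_n(uh_n)/\Phi(h_n)\to u^{-\beta}$$

in probability, and by monotonicity the convergence is uniform in $u$. The criterion is invariant under rescaling. It therefore converges, uniformly on $\Theta$, to the cosine dissimilarity between $u^{-\beta}$ and $u^{-\theta}$ in $L^2[1,2]$. This limit is continuous and vanishes only at $\theta=\beta$.

(ii) Write $\chi=g(y)$. Pointwise, $|g(G)-g(y)|\ge c_y\min(|G-y|,1)$. Proposition 1 then gives the lower bound in (22).

The upper bound is the standard estimate for random centres [12]. Put $\varphi(h)=-\log\mathbb P(\|G\|_\infty\le h)$. By Borell's inequality, outside a set of probability $e^{-\varphi(h)}$ the curve $y$ is within uniform distance $h$ of $\mathbb B_r$, where $r^2=8\varphi(h)$. For such $y$, the shift inequality gives

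$$\mathbb P(\|G-y\|_\infty\le2h)\ge e^{-5\varphi(h)}.$$

Apply the Borel–Cantelli lemma along dyadic $h$, and use that $g$ is locally Lipschitz. For diffusions, (22) follows from (15).

Given $X_1=\chi$, its nearest neighbour is farther than $h$ with probability $(1-\mathbb P(\|X-\chi\|\le h))^{n-1}$. By (22), this distance multiplied by $(\log n)^{1/\beta_0}$ is tight in $(0,\infty)$. Exchangeability and Markov's inequality give the same property for $\varrho_n$, and the last assertion follows. ∎

Table 1 collects some cases. In the last row, $G$ is the Ornstein–Uhlenbeck process with covariance $e^{-|t-u|}$. There $|f|^2=\frac12\int_0^1(\dot f^2+f^2)+\frac12(f(0)^2+f(1)^2)$, so that $\mathcal K=3/2$.

| Process | Norm | Equivalent of $\Phi(h)$ | Limit of $\theta_n$ | Typical-curve index $\beta_0$ |
|---|---|---|---|---|
| Brownian motion | $L^2$ | $1/(4h^2)$ | $2$ | $2$ |
| Geometric Brownian motion | $L^2$ | $3(x_0/(\sigma h))^{2/3}$ | $2/3$ | $2$ |
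| Geometric Brownian motion | uniform | $\pi x_0/h$ | $1$ | $2$ |
| $e^B$, $H=1/3$ | $L^2$ | $\mathcal C\,h^{-12/19}$ | $12/19$ | $3$ |
| $e^B$, $H=3/4$ | $L^2$ | $\mathcal C\,h^{-12/19}$ | $12/19$ | $4/3$ |
| $e^G$, Ornstein–Uhlenbeck | any $L^p$ | $\frac32\log^2(1/h)$ | $0$ | $2$ |

Table 1: The exponent estimated by counting pairs, on windows as in Theorem 5, and the exponent of balls around a typical curve.

## 6 Concluding remarks

For the non-Gaussian models treated here, the volumetric term is determined by the cheapest way for two curves to travel together. Its index depends on the link, on the norm and on whether the curves start from a fixed value, and in general it does not identify their roughness. When the link is known, inverting it before computing distances restores the Gaussian exponent.

Three limitations remain. The results concern $h\to0$ and do not say how large a sample must be for the anomalous regime to be visible. Apart from Theorem 4, they hold on the logarithmic scale. Finally, assumption (A) excludes the probit link and links whose derivative vanishes at a finite point, such as those arising from square-root diffusions.
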